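# Learning to Coordinate a Supply Chain with Private Costs and Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contracts that coordinate a supply chain are usually written by someone who knows the firms' costs. This remains true in the online model of Zhang, Chen, Luo and Wang, whose contract maker observes demand, knows every cost parameter, and solves the centralized problem. We give a protocol whose contract maker knows neither the costs, nor the demand distribution, nor the dynamics of the chain. The firms take turns managing the chain under budget-balanced linear contracts, and each may run any learning algorithm on its own cost. If no turn deviates from its benchmark by more than $R$, then the chain and every firm have regret $O(R\log^2T)$, up to factors polynomial in the numbers of firms and private parameters. This gives $\tilde O(\sqrt T)$ regret against the optimal policy for the two-echelon chain and for distribution networks with lead times, even when lost sales are unobserved. Sharing control is necessary. If each firm sets only its own inventory level, the best regret attainable with arbitrary payments and messages is $\tilde\Theta(\sqrt{RT})$ in a two-echelon chain with known demand. For $\sqrt T$-regret learners this is $\tilde\Theta(T^{3/4})$.

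## 1 Introduction

The firms in a supply chain bear the consequences of one another's decisions. A supplier who economizes on stock, for example, leaves her retailer with shortages. Inventory theory describes how a single owner would run the chain [1], and contract theory supplies payments under which independent firms behave as that owner would [2, 3]. These payments are computed from the demand distribution and the firms' costs.

Zhang, Chen, Luo and Wang [4] removed the first of these inputs. For a retailer and a supplier facing unknown demand, they learn a contract online and obtain $\tilde O(\sqrt T)$ regret for the chain. Their contract maker still knows both firms' costs and sees every demand, and she finds the contract by first solving the centralized problem. The firms run prescribed algorithms. Censored demand is left as an open problem.

A main reason to decentralize is that nobody has this much information. A firm's cost of capital, or the value it places on a lost customer, is rarely known to its partners. We therefore ask:

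*Can selfish learners with private costs be coordinated at the rate of a central planner who knows those costs?*

The answer depends on what a contract may transfer. It is no if contracts transfer only money. It is yes, up to logarithmic factors in $T$, if they can also transfer the right to make inventory decisions for a while, as vendor-managed inventory agreements do.

### 1.1 Techniques and Results

**Techniques.** The contract maker estimates each firm's costs. Every firm is reimbursed its estimated cost and charged an equal share of the estimated total. If all firms would run the chain in the same way under this contract, then that way is optimal for the chain, even if the estimates are wrong. We check for such agreement by letting the firms manage in turn. Three difficulties arise.

First, a change of manager or contract disturbs inventories and restarts learning, so changes must be rare. We show that every significant disagreement removes a quarter of the volume of some firm's set of plausible costs. Only $O(\log T)$ contracts are then needed.

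Second, a nearly indifferent manager can harm the others greatly at almost no cost to itself. We therefore monitor each turn and stop it as soon as a disagreement becomes significant.

Third, the firms' regret is unknown, so a cut may discard the true costs. We maintain a convex function that measures how much regret each cost vector would need to explain the data, and use a sublevel set at twice an upper bound on its minimum. Convexity then controls the true costs even when they lie outside this set.

**Our results.** The main result, Theorem 3.3, is a deterministic reduction from decentralized to centralized learning. It needs no convexity or network structure in the chain. It also protects a firm that learns well against arbitrary behavior of its partners. Corollary 3.4 applies it to lost-sales systems and settles the regret part of the censored-demand question in [4]. Theorem 3.5 determines, up to a logarithmic factor, what payments alone can achieve.

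| Protocol | Costs | Firms' algorithms | Demand | Chain regret |
|---|---|---|---|---|
| Zhang et al. [4] | known | prescribed | unknown law, observed | $\tilde O(\sqrt T)$ |
| Payments only (Theorem 3.5) | private | any with regret $\sqrt T$ | known law | $\tilde\Theta(T^{3/4})$ |
| Rotating control (Corollary 3.4) | private | any with regret $\tilde O(\sqrt T)$ | unknown law, censored | $\tilde O(\sqrt T)$ |

### 1.2 Related Works

Coordinating transfers for serial systems with known costs are developed in [2, 3, 5]. With private costs, the usual finding is a loss of efficiency [6], in line with the theorem of Myerson and Satterthwaite [7]. Centralized learning has been studied for serial systems [8] and for a single location with censored demand [9, 10, 11]. Our centralized algorithm is a supporting result that adapts the optimism principle of [12].

The closest works concern payments to no-regret learners. Scheid et al. [13] obtain welfare regret $\tilde O(T^{(1+\kappa)/2})$ in a two-player bandit game whose upstream player has regret $T^\kappa$. Their extension to trees gives a player at depth $D$ regret $\tilde O(T^{1-1/(2D^2)})$ [14]. The mediators of [15, 16] learn unknown utilities and steer play, with cumulative gaps of order $T^{3/4}$. In all these works each player keeps control of its own action. We use a stronger instrument and lose nothing in the exponent. Banerjee, Chen and Sun [17] implement social choice functions in correlated equilibrium, in a static setting with finitely many types.

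Several ingredients are borrowed. That agreement at personalized prices implies efficiency is Lindahl's idea [18], and adjustment processes for public decisions go back at least to [19]. Giving each firm a share of the total is the principle of revenue sharing [20]. Centroid cuts for learning preferences appear in [21, 22], and contextual search with unreliable answers is studied in [23]. Our contribution is a protocol that makes these ideas work in an unknown dynamic system with learners of unknown quality, together with the separation from payment-only contracts.

## 2 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The horizon is $T\ge2$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms. The oscillation of a function is its supremum minus its infimum.

There are $N$ firms. Each round $t$ produces a public *record* $x_t$, a vector of physical quantities such as sales and stock levels. Firm $j$ incurs the cost $\langle\theta_j,x_t\rangle$, where $\theta_j$ is private. The benchmark is an unknown compact set $\mathcal X$ of average records, and
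$$v(c)=\min_{x\in\mathcal X}\langle c,x\rangle .$$

**Assumption 1.** Each $\theta_j$ lies in a known compact convex set $\Theta_j$ whose dimension is between $1$ and $k$. Moreover, $|\langle u,x\rangle|\le1$ for every $u\in\Theta_j$ and every $x$ that is a possible record or belongs to $\mathcal X$.

With $\theta=\sum_j\theta_j$, the regret of the chain is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\langle\theta,x_t\rangle-v(\theta)\big).$$

**Contracts and turns.** A contract is a tuple of vectors $(\omega_1,\dots,\omega_N)$ with sum zero. Under it, firm $j$ pays $\langle\omega_j,x_t-x^0\rangle$ in round $t$, where $x^0$ is any agreed baseline. The payments cancel in every round. Apart from a lump sum, firm $j$ faces the net cost vector $c_{t,j}=\theta_j+\omega_{t,j}$. Define
$$r_{t,j}=\langle c_{t,j},x_t\rangle-v(c_{t,j}),\qquad \mathrm{Reg}_{T,j}=\sum_{t=1}^Tr_{t,j}.$$
Individual regret thus compares with the firm's favorite way of running the *whole* chain under each contract. Since $\sum_jc_{t,j}=\theta$ and $v$ is superadditive,
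$$\mathrm{Reg}_T\le\sum_{j=1}^N\mathrm{Reg}_{T,j}.\tag{1}$$

Time is divided into *turns*. During a turn the contract is fixed, and one firm, the *manager*, observes the chain and makes all its decisions. The *learning error* $R_j$ is the smallest number at least $1$ such that, for every initial segment $P$ of every turn,
$$\sum_{t\in P}r_{t,j}\ge-R_j,\qquad\text{and}\qquad \sum_{t\in P}r_{t,j}\le R_j\ \text{ if $j$ is the manager.}\tag{2}$$
The second inequality says that a manager has low regret for its own net cost. The first says that nobody beats the benchmark by much. It will hold automatically when the benchmark is the optimal policy.

**Online inventory control.** Our applications have $S$ stores. Demand vectors $d_t$ are i.i.d., with an unknown law from a known class $\mathcal P$ of product distributions. In each round:

- the manager sees the state $z$ and chooses an action $a$, which determines censoring levels $I(z,a)\in[0,1]^S$;
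- demand $d$ arrives, and only the coordinatewise minimum $\xi=\min\{d,I(z,a)\}$ is observed;
- the record is $x(z,a,\xi)$ and the next state is $f(z,a,\xi)$.

Here $\mathcal X$ consists of the limit points of $\frac1n\mathbb E\sum_{t\le n}x_t$, as $n\to\infty$, along arbitrary sequences of policies. Hence $v(c)$ is the optimal long-run average cost. We measure stock in units of the chain's capacity. In both examples below $\|x\|_1\le4$, and we scale money so that $\|u\|_\infty\le1/4$ on every $\Theta_j$.

**Example 1 (two-echelon chain).** The class $\mathcal P$ contains all laws on $[\underline d,1]$, where $\underline d>0$. The state consists of the retailer's net inventory $z_1$ and the chain's net inventory $z_2$. An action satisfies $z_1\le a_1\le z_2\le a_2\le1$. The supplier ships $a_1-z_1$ and buys $a_2-z_2$, which arrives for the next round. Stock cannot be discarded.

With *lost sales*, $\xi=\min\{d,a_1\}$. With *backlogging*, $\xi=d$, and we also require $a_2\ge0$ and $a_1\ge\min\{z_2,0\}$ to keep the state bounded. The next state is $(a_1-\xi,a_2-\xi)$ and the record is
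$$x=\big((a_1-\xi)^+,\ (a_1-\xi)^-,\ \xi,\ z_2-a_1\big).$$
The supplier's cost is $h_2(z_2-a_1)$. The retailer's cost is $h_1(a_1-\xi)^++p(d-a_1)^+$. Under lost sales the last term equals $pd-p\xi$, and we drop the policy-independent term $pd$. Thus $k=2$. The backlogging version is the chain of [2, 4] in echelon variables, with general policies allowed.

**Example 2 (distribution network).** Locations are the nodes of a directed graph. A self-loop allows holding, and a path of nodes without self-loops represents a lead time. Stores have only self-loops as outgoing arcs. In each round the manager may salvage any stock, moves the rest along arcs, and buys at entry nodes, keeping total stock at most $1$. Every node can be reached in at most $L$ rounds, counting the purchase. Unmet demand is lost and unobserved, and $\mathcal P$ contains all product laws on $[0,\infty)^S$. The record lists sales, remaining stock, purchases and salvage.

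## 3 Main Results

### 3.1 Centralized Setting

We first show that a single manager can make its learning error $\tilde O(\sqrt T)$. Net cost vectors may have entries of either sign, so we cannot rely on the usual structure of optimal inventory policies.

For a demand law and a cost vector $c$, let $V_0=0$ and
$$Q_m(z,a,\xi)=\langle c,x(z,a,\xi)\rangle+V_{m-1}(f(z,a,\xi)),\qquad V_m(z)=\min_a\mathbb E\,Q_m(z,a,\xi).$$
In our examples the minima are attained, by continuity and compactness.

**Property 1.** A system is *$B$-regular*, with $B\ge1$, if the following holds for every law in $\mathcal P$, every $\|c\|_\infty\le1$ and every $m\ge1$. The function $Q_m$ has oscillation at most $B$ and is $B$-Lipschitz in $\xi$ for the $\ell_1$ norm.

**Lemma 3.1.** *Both versions of Example 1 are $O(1/\underline d)$-regular. Example 2 is $O(L)$-regular.*

Whenever a store's censoring level exceeds $b$, the observation reveals whether demand was at most $b$. Algorithm 1 uses these observations to plan optimistically.

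> **Algorithm 1: Optimistic manager**
>
> **Input:** net cost vector $c$, horizon $T$, failure probability $\delta$.
>
> Set $m=\lceil\sqrt T\rceil$, $\iota=\log(8NST^3/\delta)$ and $\mathcal G=\{0,\frac1T,\dots,\frac{T-1}T\}$. For each block of $m$ rounds in the turn:
>
> 1. For each store $q$ and each $b\in\mathcal G$, let $n_q(b)$ count the earlier rounds of the turn with $I_q>b$. Let $\hat\Phi_q(b)$ be the fraction of those rounds with $\xi_q\le b$.
> 2. Call a law in $\mathcal P$ *plausible* if its marginal distribution functions satisfy $|\tilde\Phi_q(b)-\hat\Phi_q(b)|\le\sqrt{\iota/n_q(b)}$ whenever $n_q(b)\ge1$.
> 3. Choose a plausible law whose optimal average cost is within $1/T$ of the infimum over plausible laws. If none is plausible, choose any law.
> 4. Follow the optimal $m$-round policy for the chosen law.

**Theorem 3.2.** *Consider a $B$-regular system in which the manager and net cost vectors with $\|c_j\|_\infty\le1$ are fixed at the start of each turn. There is $\rho=O(BS\sqrt{T\iota})$ such that, with probability at least $1-\delta$, for every firm $j$ and every initial segment $P$ of every turn:*

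1. *$\sum_{t\in P}r_{t,j}\ge-\rho$, whatever policy the manager uses;*
2. *$\sum_{t\in P}r_{t,j}\le\rho$, if $j$ is the manager and runs Algorithm 1.*

A single turn with $c=\theta/N$ gives a central planner regret $\tilde O(NBS\sqrt T)$. For general demand distributions the exponent $1/2$ cannot be improved, even at a single location [9]. The proofs are in Appendix A.

### 3.2 Decentralized Setting with Rotating Control

Given estimates $u_j$ of the vectors $\theta_j$, the contract maker posts
$$\omega_j=\bar u-u_j,\qquad \bar u=\frac1N\sum_{i=1}^Nu_i.\tag{3}$$
The firms then manage in turns of doubling length.

Let $y_i$ be the average record in firm $i$'s latest turn, let $n$ be the elapsed length of the current turn, and put $g_{ij}=n(y_i-y_j)$. Firm $i$ should not much prefer firm $j$'s outcome to its own, so $\langle\theta_i+\omega_i,g_{ij}\rangle$ should not be large. This is a linear constraint on $\theta_i$. The function $\zeta_i$ stores the largest violation among the constraints recorded so far. The contract maker records a new constraint, and changes the contract, only when the constraint excludes a sizable part of the plausible set $K_i$.

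> **Algorithm 2: Contract maker with rotating control**
>
> **Input:** the sets $\Theta_j$ and an optional cap $\bar\beta\in[1,\infty]$.
>
> **Initialize:** tolerance $\beta=1$, active set $J=[N]$, and $\zeta_j\equiv0$ on $\Theta_j$.
>
> For each epoch:
>
> 1. For $j\in J$, let $K_j=\{u\in\Theta_j:\zeta_j(u)\le2\beta\}$. Let $u_j$ be its centroid and let $w_j(g)=\max_{u,u'\in K_j}\langle u-u',g\rangle$. Inactive firms keep their last $K_j$ and $u_j$. Post the contract (3).
> 2. For cycles $\ell=0,1,2,\dots$, give each firm in $J$ a turn of $2^\ell$ rounds.
> 3. After every round of a cycle $\ell\ge1$, compute the vectors $g_{ij}$, using the current partial turn for the manager. Test whether some distinct $i,j\in J$ satisfy
> $$\langle\bar u,g_{ij}\rangle+\frac{w_i(g_{ij})}{10k}>2\beta.\tag{4}$$
> 4. If so, end the turn and the epoch. For one such pair, set
> $$\zeta_i(u)\leftarrow\max\{\zeta_i(u),\langle u+\omega_i,g_{ij}\rangle\}.$$
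> If $\min\zeta_i>\bar\beta$, remove $i$ from $J$. Otherwise, double $\beta$ as many times as needed to have $\min\zeta_i\le\beta$.

With $\bar\beta=\infty$ the algorithm has no tuning parameters. It uses neither $T$, nor the learning errors, nor any model of the chain. When the $\Theta_j$ are polytopes, it requires only centroids and linear programs in dimension at most $k$.

**Theorem 3.3 (main result).** *Under Assumption 1, the following holds on every realization. Algorithm 2 uses $O(Nk\log T)$ contracts and $O(N^2k\log^2T)$ turns. Let $R=\max_jR_j$.*

1. *If $\bar\beta\ge4R$, and in particular if $\bar\beta=\infty$, then*
$$\max_j\mathrm{Reg}_{T,j}\le O(N^2k^2R\log^2T),\qquad \mathrm{Reg}_T\le O(N^3k^2R\log^2T).$$
2. *If $\bar\beta<\infty$, then every firm with $R_j\le\bar\beta/4$ has $\mathrm{Reg}_{T,j}\le O(N^2k^2\bar\beta\log^2T)$, whatever the other firms do.*

The proof is in Appendix B. The individual bounds also give the firms a reason to participate. If $x^0\in\mathcal X$, then $v(c_{t,j})\le\langle c_{t,j},x^0\rangle$, and so
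$$\sum_{t=1}^T\big(\langle\theta_j,x_t\rangle+\langle\omega_{t,j},x_t-x^0\rangle\big)\le T\langle\theta_j,x^0\rangle+\mathrm{Reg}_{T,j}.$$
Up to its regret, each firm therefore does at least as well as under the baseline. The baseline can be the long-run average record of the existing arrangement. Under lost sales it can also be $x^0=0$, the option of not operating.

Combining Lemma 3.1 with Theorems 3.2 and 3.3 gives the following.

**Corollary 3.4.** *Run Algorithm 2 with $\bar\beta=\infty$. Suppose that each firm manages with Algorithm 1, or with any algorithm having the guarantee of Theorem 3.2(2). With probability at least $1-\delta$, the regret against the optimal policy satisfies:*

- *$\mathrm{Reg}_T\le\tilde O(\sqrt T/\underline d)$ in the two-echelon chain, with backlogging or with unobserved lost sales;*
- *$\mathrm{Reg}_T\le\tilde O(N^3k^2LS\sqrt T)$ in a distribution network with unobserved lost sales.*

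The same reduction applies to any repeated game with $A$ joint actions in which each player sees only noisy samples of its own bounded cost. Take the record to be the indicator vector of the joint action and $\theta_j$ to be the vector of mean costs. Standard bandit algorithms give $R=\tilde O(\sqrt{AT})$ with high probability. The welfare regret is then $\tilde O(N^3A^{5/2}\sqrt T)$ for every pattern of externalities, including those of [13, 14].

### 3.3 Decentralized Setting with Payments Only

We now show that the transfer of control cannot be dispensed with. We use the repeated steady-state game of [2] with a known demand distribution, so that private costs are the only obstacle.

Let $d,d'$ be independent and uniform on $\{1,2\}$. The retailer chooses $s_1\in\{1,2,3\}$ and the supplier chooses $s_2\in\{1,2\}$. With $Y=s_1-(d'-s_2)^+$, their costs are
$$H_1=h_1\mathbb E(Y-d)^++p\,\mathbb E(Y-d)^-,\qquad H_2=h_2\mathbb E(s_2-d')^+,$$
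where $(h_1,p,h_2)\in[0,6]^3$ is unknown to the contract maker. Regret is measured against $\min_{s_1,s_2}(H_1+H_2)$.

In each round, a *payment-only protocol* announces a finite message set for each firm and arbitrary payments that depend on both firms' levels and messages. The announcement may be random and may depend on the history. The payments need not balance. Each firm then chooses its own level and message, simultaneously and independently.

A firm's *gap* in a round is the expected net cost of its mixed action minus that of a best response. Play is *$R$-rational* if, on every path, each firm's gaps sum to at most $R$. This is more demanding than external regret $R$, which strengthens the lower bound.

**Theorem 3.5.** *Let $1\le R\le T/4$.*

1. *For every payment-only protocol, even one that knows $R$ and $T$, there are costs and $R$-rational play with $\mathbb E[\mathrm{Reg}_T]\ge\sqrt{RT}/8$.*
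2. *Some budget-balanced payment-only protocol has $\mathbb E[\mathrm{Reg}_T]\le O(\sqrt{RT\log T})$ for all costs and all $R$-rational play.*
3. *Algorithm 2 with $\bar\beta=\infty$ has $\mathbb E[\mathrm{Reg}_T]\le O(R\log^2T)$ for all costs and all $R$-rational managers.*

The right stock for the supplier depends on the scale of the retailer's costs, whereas the retailer's own best level depends only on the ratio $p/h_1$. Payments reveal the scale only by pushing him toward inefficient levels. Letting him choose the supplier's stock puts the relevant tradeoff to him directly. The proof is in Appendix C.

## 4 Conclusion and Future Directions

When control can rotate, private costs raise the dependence of regret on $T$ by only logarithmic factors. When only money can change hands, they can raise its exponent from $1/2$ to $3/4$.

As in [4], we measure a firm's rationality with the sequence of contracts held fixed. We do not claim that low-regret play is an equilibrium among fully patient firms, which might accept large losses to influence later contracts. Theorem 3.3(2) protects their partners but does not restore efficiency. Two further questions remain. One is how little control must be shared in a large network. The other is whether the planning step of Algorithm 1, which we have not made computationally efficient, can be replaced by an efficient one.

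## A Omitted proofs in Section 3.1

### A.1 Proof of Lemma 3.1

Records are bounded and $O(1)$-Lipschitz in $\xi$. It therefore suffices to bound the oscillation of $V_m$ and its sensitivity to a change in sales.

Run an optimal policy from $z$, called the *original*, and construct a policy from $z'$, called the *copy*. The copy may use past uncensored demands to simulate the original, since by Bellman's recursion this information does not lower the optimal cost. If their records differ by $O(\varepsilon)$ for $n$ rounds and then coincide, we get $V_m(z')\le V_m(z)+O(n\varepsilon)$.

In Example 1, write $(\alpha,\eta)=z'-z$ for the current difference of states, and let $\Delta$ denote copy minus original. Unless stated otherwise, the copy takes in each coordinate the feasible action closest to the original's. Thus $a_2'=\max\{a_2,z_2'\}$ and $0\le\Delta a_2\le\eta^+$.

**Backlogging.** The next difference is $(\Delta a_1,\Delta a_2)$, and $|\Delta a_1|\le\max\{|\alpha|,|\eta|\}$. Hence $\max\{|\alpha|,|\eta|\}$ never increases.

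The next $\eta$ is nonzero only if $\eta>0$ and $a_2'=z_2'>0$. In that case $z_2'$ falls by at least $\underline d$. So $\eta=0$ permanently after $O(1/\underline d)$ rounds. From then on, the next $\alpha$ is nonzero only if $\alpha>0$ and $a_1'=z_1'>a_1\ge-1$. In that case $z_1'$ falls by at least $\underline d$. The states therefore coincide after another $O(1/\underline d)$ rounds.

**Lost sales.** Now $-\eta^-\le\Delta a_1\le\alpha^+$, and $\Delta\xi$ lies between $0$ and $\Delta a_1$. The next difference is $(\Delta a_1-\Delta\xi,\ \Delta a_2-\Delta\xi)$.

The quantity $\alpha^++|\eta|$ never increases. Indeed, if $\Delta a_1\ge0$, its next value is at most $\Delta a_1+\Delta a_2\le\alpha^++\eta^+$. If $\Delta a_1<0$, its next value is at most $\eta^++\eta^-$. This quantity bounds the difference of records up to a constant factor.

The next $\alpha$ is positive only if $\alpha>0$, the copy ships nothing, and the copy sells at least $\underline d$. So $\alpha\le0$ after $O(1/\underline d)$ rounds. One round later we also have $\eta\ge0$. After one more round, $\alpha=0$ and $\eta\ge0$.

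From this point let the copy use
$$a_1'=a_1+\min\{\Delta a_2,(\underline d-a_1)^+\}.$$
This is feasible because $a_1'\le z_2+\eta=z_2'$. The extra stock is certain to be sold. Hence $\alpha$ stays zero, and the next $\eta$ equals
$$\big(\eta-(a_2-z_2)-(\underline d-a_1)^+\big)^+.$$
Over any $n$ rounds, the original's purchases $a_2-z_2$ total at least its sales minus $1$. Also, $\xi+(\underline d-a_1)^+\ge\underline d$ in every round. The subtracted amounts thus total at least $n\underline d-1$, and $\eta\le1$ vanishes within $\lceil2/\underline d\rceil$ rounds.

In both versions we obtain $|V_m(z)-V_m(z')|\le O(1/\underline d)\|z-z'\|_\infty$ on a bounded state space, which proves regularity.

**Networks.** To bound the oscillation, the copy salvages everything and times its purchases so that, in round $L$, its stock before sales equals that of the original in round $1$. Shortest paths pass through no store, so nothing is sold early. The copy then follows the original policy with a delay. Since demands are i.i.d., the expected costs differ by $O(L)$.

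For the Lipschitz bound, let $z'$ differ from $z$ by $\varepsilon$ at one store. If the copy has more stock, it salvages the excess at once. If it has less, it repeats the original's actions, salvaging at that store only what is available. The deficit stays at that store and never grows. The copy also buys a replacement and sends it along a shortest path, salvaging en route so that the amount in transit equals the current deficit. This respects the capacity and removes the deficit within $L$ rounds. Until then the records differ by $O(\varepsilon)$. Changing one store at a time gives the $\ell_1$ bound. ∎

### A.2 Proof of Theorem 3.2

For any law in $\mathcal P$, the sequence $\max_zV_m(z)$ is subadditive, the sequence $\min_zV_m(z)$ is superadditive, and the two differ by at most $B$. By Fekete's lemma,
$$|V_m(z)-m\,v(c)|\le B,\tag{5}$$
where $v(c)$ is the optimal average cost under that law.

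**Part 1.** Fix a firm, the start of a turn, and a length $n$. Number the rounds from that start. Let $\mathbb E_t$ denote expectation over the true demand in round $t$, and put $q_t=Q_{n-t+1}(z_t,a_t,\cdot)$. For any action, $\mathbb E_tq_t\ge V_{n-t+1}(z_t)$. Telescoping gives
$$\sum_{t=1}^n\langle c,x_t\rangle\ge V_n(z_1)+\sum_{t=1}^n\big(q_t(\xi_t)-\mathbb E_tq_t\big).$$
The last sum is a martingale whose increments have range at most $B$. By the Azuma–Hoeffding inequality, it is at least $-B\sqrt{n\iota}$ except with probability $e^{-2\iota}$. Now apply (5) and a union bound over the at most $NT^2$ choices.

**Part 2.** Whether $I_q>b$ is decided before demand is drawn. When it holds, $\xi_q\le b$ is equivalent to $d_q\le b$. The indicators averaged in $\hat\Phi_q(b)$ are therefore successive i.i.d. samples with mean $\Phi_q(b)$, the true distribution function. By Hoeffding's inequality and a union bound over starts, stores, grid points and sample counts, the true law is always plausible except with probability $2ST^3e^{-2\iota}$. Assume this event.

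Consider a complete block, and use tildes for the chosen law. Put $q_t=\tilde Q_{m-t+1}(z_t,a_t,\cdot)$. The actions are optimal for that law, so
$$\sum_{t=1}^m\langle c,x_t\rangle=\tilde V_m(z_1)+\sum_{t=1}^m\big(q_t(\xi_t)-\mathbb E_tq_t\big)+\sum_{t=1}^m\big(\mathbb E_tq_t-\tilde{\mathbb E}_tq_t\big).\tag{6}$$
We sum (6) over the at most $\sqrt T$ complete blocks in $P$.

By (5) and optimism, $\tilde V_m(z_1)\le m\,v(c)+B+1$. The martingale terms total at most $B\sqrt{T\iota}$, simultaneously for all starts and lengths, except with probability $T^2e^{-2\iota}$.

For the last term, couple each store's demand under the two laws by quantiles. The Lipschitz property and the monotonicity of distribution functions give
$$
\begin{aligned}
\mathbb E_tq_t-\tilde{\mathbb E}_tq_t
&\le B\sum_{q=1}^S\int_0^{I_{t,q}}|\Phi_q-\tilde\Phi_q|\\
&\le\frac BT\sum_{q=1}^S\Big(2+\sum_{b\in\mathcal G,\ b<I_{t,q}}|\Phi_q(b)-\tilde\Phi_q(b)|\Big).
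\end{aligned}
$$
Each inner summand is at most $\min\{1,2\sqrt{\iota/n_q(b)}\}$, with the count taken at the start of the block. In the $l$-th round with $I_q>b$, this count is at least $l-m$. For fixed $(q,b)$, the summands over the turn therefore total at most $m+4\sqrt{T\iota}$. The last terms in (6) thus total at most $BS(2+m+4\sqrt{T\iota})$.

An incomplete block adds at most $8m$. All contributions are $O(BS\sqrt{T\iota})$, and the failure probabilities sum to at most $\delta$. ∎

## B Omitted proofs in Section 3.2

Each $\zeta_j$ is convex and continuous, and it only increases over time. For every average record $y$ and every $u\in\Theta_j$, we have $|\langle u+\omega_j,y\rangle|\le3$. Hence $|r_{t,j}|\le6$, $0\le\zeta_j\le6T$, and $\beta\le12T$. At the start of each epoch, the algorithm ensures that
$$\text{for every }j\in J\text{ there is }u_j^\circ\in\Theta_j\text{ with }\zeta_j(u_j^\circ)\le\beta.\tag{7}$$

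### B.1 The true costs explain the data

**Lemma B.1.** *At all times, $\zeta_i(\theta_i)\le4R_i$.*

*Proof.* At a test, each $y_j$ is the average over an initial segment of a turn in the current epoch. This segment has length at least $n/2$. By (2), for all active $i,j$,
$$n\big(\langle c_i,y_i\rangle-v(c_i)\big)\le2R_i,\qquad n\big(\langle c_i,y_j\rangle-v(c_i)\big)\ge-2R_i.\tag{8}$$
Subtracting gives $\langle\theta_i+\omega_i,g_{ij}\rangle\le4R_i$ for every recorded constraint. ∎

### B.2 There are few contracts

We use the following shallow-cut form of Grünbaum's theorem. Similar statements appear in [21].

**Lemma B.2.** *Let $K$ be a convex body of dimension at most $k$, with centroid $u^*$ and width $w>0$ along the functional $\langle\cdot,g\rangle$. Then $\{u\in K:\langle u-u^*,g\rangle\ge w/(10k)\}$ contains at least a quarter of the volume of $K$.*

*Proof.* Grünbaum's theorem [24] states that a closed half-space containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.

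For $U$ uniform on $K$, the density of $\langle U,g\rangle$ is at most $k/w$. To see this, take any section of $K$ on which the functional is constant. The two cones joining it to a maximizer and a minimizer of the functional lie in $K$. Together they occupy a fraction of $K$ equal to the density at that section times $w/\dim K$.

The set in the lemma therefore has relative volume at least $1/e-1/10>1/4$. ∎

**Lemma B.3.** *There are $O(Nk\log T)$ epochs and $O(N^2k\log^2T)$ turns, whatever the firms do.*

*Proof.* Measure the volume of $K_j$ in the affine hull of $\Theta_j$, normalized so that $\Theta_j$ has volume $1$. By (7) and convexity, $\zeta_j\le\beta+1\le2\beta$ on the set $u_j^\circ+\frac1{6T}(\Theta_j-u_j^\circ)$. Hence $\operatorname{vol}K_j\ge(6T)^{-k}$, and
$$\Psi=-\sum_{j=1}^N\log\operatorname{vol}K_j\in[0,\ Nk\log(6T)].$$

Call a completed epoch *ordinary* if its update changes neither $\beta$ nor $J$. At most $N+\log_2(12T)$ completed epochs are not ordinary.

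Suppose an ordinary epoch ends with the pair $(i,j)$, and write $g=g_{ij}$. By (3) and (4), every $u\in K_i$ with $\langle u-u_i,g\rangle\ge w_i(g)/(10k)$ satisfies
$$\langle u+\omega_i,g\rangle=\langle u-u_i,g\rangle+\langle\bar u,g\rangle>2\beta,$$
so it is removed from $K_i$. We have $w_i(g)>0$, since otherwise all of $K_i$ would be removed and the epoch would not be ordinary. By Lemma B.2, $\Psi$ increases by at least $\log(4/3)$.

Removing a firm from $J$ leaves $\Psi$ unchanged. Suppose instead that $\beta$ increases to $2^s\beta$. Fix an active firm $j$, and let $\zeta_j,K_j,u_j^\circ$ refer to the state before the update. Every point $u$ of the new plausible set satisfies $\zeta_j(u)\le2^{s+1}\beta$. By convexity,
$$u_j^\circ+\frac{u-u_j^\circ}{2^{s+1}-1}\in K_j.$$
The volume thus grows by a factor of at most $(2^{s+1}-1)^k\le3^{sk}$. Over the whole run, such updates decrease $\Psi$ by at most $Nk\log3\cdot\log_2(12T)$.

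It follows that there are $O(Nk\log T)$ ordinary epochs. Each epoch has $O(\log T)$ cycles, and each cycle has at most $N$ turns. ∎

### B.3 No turn harms an active firm by much

**Lemma B.4.** *If firm $j$ is active during a turn, then the sum of $r_{t,j}$ over that turn is at most $170k(\beta+R_j)$.*

*Proof.* If $j$ is the manager, this follows from (2). If the turn has one round, the sum is at most $6$.

Otherwise, let $i\ne j$ be the manager and let the turn have $n+1\ge2$ rounds. The test was run after its $n$-th round and did not fire. Put $g=g_{ij}=-g_{ji}$ at that time. The failure of (4) for $(i,j)$ and for $(j,i)$ gives
$$\langle\bar u,g\rangle\le2\beta,\qquad -\langle\bar u,g\rangle+\frac{w_j(g)}{10k}\le2\beta.$$
Adding these inequalities yields $w_j(g)\le40k\beta$.

The vector $\theta_j$ need not lie in $K_j$. Set
$$\lambda=\frac{\beta}{\beta+4R_j},\qquad u'=u_j^\circ+\lambda(\theta_j-u_j^\circ).$$
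By convexity, (7) and Lemma B.1, we have $\zeta_j(u')\le(1-\lambda)\beta+4\lambda R_j\le2\beta$. So $u'$, $u_j^\circ$ and $u_j$ all belong to $K_j$, and
$$
\begin{aligned}
\langle\theta_j-u_j,g\rangle
&=\langle u_j^\circ-u_j,g\rangle+\lambda^{-1}\langle u'-u_j^\circ,g\rangle\\
&\le(1+\lambda^{-1})\,w_j(g)\le40k(2\beta+4R_j).
\end{aligned}
$$

Since $c_j=\bar u+(\theta_j-u_j)$, inequality (8) shows that the first $n$ rounds contribute
$$
\begin{aligned}
n\big(\langle c_j,y_i\rangle-v(c_j)\big)
&=\langle c_j,g\rangle+n\big(\langle c_j,y_j\rangle-v(c_j)\big)\\
&\le2\beta+40k(2\beta+4R_j)+2R_j.
\end{aligned}
$$
The last round adds at most $6\le6R_j$. ∎

### B.4 Proof of Theorem 3.3

The counts of contracts and turns are given by Lemma B.3.

If $\bar\beta\ge4R$, Lemma B.1 shows that no firm is removed. It also shows that $\beta$ is doubled only while $\beta<4R$, so $\beta\le8R$ throughout. Multiplying the bound of Lemma B.4 by the number of turns bounds each $\mathrm{Reg}_{T,j}$. Inequality (1) then bounds $\mathrm{Reg}_T$. This proves part 1.

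For part 2, a firm with $4R_j\le\bar\beta$ is never removed, again by Lemma B.1. The tolerance is doubled only while $\beta<\bar\beta$, so $\beta\le2\bar\beta$. Lemmas B.3 and B.4 give the claim, and neither uses the other firms' learning errors. ∎

## C Omitted proofs in Section 3.3

### C.1 Proof of Theorem 3.5(1)

Let $F$ be the retailer's cost when $(h_1,p)=(2,4)$. Direct calculation gives:

| $F(s_1,s_2)$ | $s_1=1$ | $s_1=2$ | $s_1=3$ |
|---|---|---|---|
| $s_2=1$ | $4$ | $3/2$ | $2$ |
| $s_2=2$ | $2$ | $1$ | $3$ |

Take $h_2=1$, so that $H_2=(s_2-1)/2$. Put $\varepsilon=\sqrt{R/T}\le1/2$, and consider the two instances $H_1=(1\pm\varepsilon)F$.

Let $\Delta_\pm(s)\ge0$ be the excess chain cost of a profile $s$ in each instance. The best chain cost is $\frac32(1\pm\varepsilon)$ with $s_2=1$, and $(1\pm\varepsilon)+\frac12$ with $s_2=2$. Each supplier level is therefore wrong in one of the instances, and
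$$\Delta_-(s)+\Delta_+(s)\ge\varepsilon/2\quad\text{for every }s.\tag{9}$$
Since $H_2$ does not depend on $s_1$, we also have
$$F(s)-\min_{s_1'}F(s_1',s_2)\le\frac{\Delta_-(s)}{1-\varepsilon}\le2\Delta_-(s).\tag{10}$$

In the minus instance, let the firms play a mixed Nash equilibrium $\sigma_t$ of each announced game. All gaps are zero.

Suppose that the same $\sigma_t$ is played in the plus instance. The supplier's gap is still zero. The retailer's cost has changed by $2\varepsilon F$, so by (10) his gap is at most
$$2\varepsilon\,\mathbb E_{\sigma_t}\Big[F(s)-\min_{s_1'}F(s_1',s_2)\Big]\le4\varepsilon\,\mathbb E_{\sigma_t}\Delta_-.$$
In the plus instance, let the firms play $\sigma_t$ for as long as the retailer's total gap, including the current round, stays at most $R$. Afterwards let them play equilibria of the plus instance. This play is $R$-rational.

Couple the two runs using the same randomness, and put $G_\pm=\sum_t\mathbb E_{\sigma_t}\Delta_\pm$ along the minus run. If $G_-\le\varepsilon T/4$, the retailer's gaps total at most $\varepsilon^2T=R$, so the runs coincide. In that case (9) gives $G_+\ge\varepsilon T/4$.

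On every path, one of the two runs thus accumulates conditional expected regret at least $\varepsilon T/4$, and the other accumulates a nonnegative amount. One of the instances therefore has expected regret at least $\varepsilon T/8=\sqrt{RT}/8$. ∎

### C.2 Proof of Theorem 3.5(2)

We use batched binary search, as in [13]. Three cost differences in $[-6,6]$ determine $(h_1,p,h_2)$ linearly:
$$H_1(3,2)-H_1(2,2)=h_1,\qquad H_1(1,2)-H_1(2,2)=\frac{p-h_1}2,\qquad H_2(2)-H_2(1)=\frac{h_2}2.$$
Each compares two levels of one firm, with the other firm's level fixed.

The protocol *forbids* a level by charging a fine of $T^3+15$ for it. All charges are paid to the other firm, so the budget balances. Costs lie in $[0,9]$, and all other charges lie in $[-6,6]$. A forbidden level is therefore worse than a permitted one by at least $T^3$. Under $R$-rational play, a firm's probabilities of choosing forbidden levels sum to at most $T^{-2}$.

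To estimate a difference $D$, permit only the two relevant levels of the tested firm and one level of the other. Perform $\lceil\log_2T\rceil$ bisection steps on $[-6,6]$, each lasting $n$ rounds. In a step, charge the current midpoint $\pi$ for the level whose cost is subtracted in $D$. Keep the upper half of the interval if that level is chosen in a majority of rounds, and the lower half otherwise.

Let $Z$ be the sum of $|\pi-D|$ over the rounds in which the tested firm chooses the worse permitted level. Then $\mathbb EZ\le R+O(1)$, where the constant accounts for forbidden play by the other firm.

Suppose that no forbidden level is played. A step that moves away from $D$ then has $n|\pi-D|/2\le Z$. If $D$ lies outside the final interval, the nearer endpoint was the midpoint of such a step. The final midpoint $\hat D$ thus satisfies $|\hat D-D|\le2Z/n+12/T$. Including the event of forbidden play, we get $\mathbb E|\hat D-D|=O(R/n+1/T)$.

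After the three searches, permit only the profile that is optimal for the estimated costs. The expected regret is $O(n\log T+RT/n)$. Taking $n=\lceil\sqrt{RT/\log T}\rceil$ proves the claim. If the horizon ends during the searches, the first term already bounds the regret. ∎

### C.3 Proof of Theorem 3.5(3)

Let the record be the vector of the three expected quantities in $H_1$ and $H_2$ at the chosen levels. Let $\mathcal X$ be the set of the six possible records. After rescaling money by a constant, Assumption 1 holds with $N=k=2$.

Every $r_{t,j}$ is nonnegative. Hence $R_j$ is at most $1$ plus the sum of $r_{t,j}$ over the rounds that firm $j$ manages. For $R$-rational managers, this gives $\mathbb E[\max_jR_j]=O(R)$. The bound in Theorem 3.3(1) holds on every realization and is linear in $\max_jR_j$. Taking expectations completes the proof. ∎
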